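\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sZ}{\bm{Z}}
\newcommand{\sz}{\bm{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nk}{\widehat{N}_k}
\newcommand{\FUSE}{\widehat{\operatorname{FUSE}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MMD}{MMD}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{The Power of MMD-FUSE:\\ One Elementary Proof for Both Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biggs, Schrab and Gretton showed that their two MMD-FUSE tests detect a squared Maximum Mean Discrepancy (MMD) of order $1/n$, paying only a Kullback--Leibler penalty for the choice of kernel.
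We give one short proof covering both tests.
A pointwise inequality removes the random normaliser from the analysis under the alternative, and an induction on a single norm replaces the Hanson--Wright argument under permutation.
The only concentration inequality quoted is Hoeffding's, for sums of independent real variables.
The argument also improves the dependence on the type II error from $1/\beta$ and $1/\beta^2$ to $\log(1/\beta)$, needs no moment assumption on the normaliser, and applies to every number of permutations at which rejection is possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A two-sample test decides whether two sets of observations have the same distribution.
Tests built on the Maximum Mean Discrepancy \citep[MMD;][]{gretton} require a kernel, and a poor one can hide the difference being sought.
The MMD-FUSE tests of \citet{biggs} address this by taking a soft maximum of MMD estimates over a prior on kernels, either directly (FUSE-1) or after dividing each estimate by a data-dependent normaliser (FUSE-N).
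The main results of that paper, its Theorems~2 and~3, guarantee power whenever some mixture of kernels has large MMD relative to its divergence from the prior.

Our contribution is a simpler proof of these two theorems.
Write $W$ for the exponentiated statistic.
We show that $W$ has mean at most $e$ on permuted data, and that it is large on the observed data.
Markov's inequality then finishes the proof.

\textbf{The Original Proof.}
The argument of \citet[Appendices C and E]{biggs} has four parts.
First, a pairing argument of \citet{kbw} turns the permuted estimate into a Rademacher chaos, which is bounded following \citet{rv} by decoupling, Gaussian comparison and diagonalisation.
Second, the Dvoretzky--Kiefer--Wolfowitz inequality relates the sampled quantile to the exact one.
Third, a variance bound for two-sample U-statistics treats FUSE-1 under the alternative.
Fourth, a separate calculation treats FUSE-N, assuming that the reciprocal of the normaliser has bounded mean.

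\textbf{Related Work.}
Other tools are available for several of these parts.
\citet{ziemann} removes decoupling from the chaos bound by replacing variables with Gaussians one at a time, and then diagonalises the Gaussian form.
\citet{ctt,cheap} give a quantile comparison valid for any $B\ge 1/\alpha-1$ permutations at level $\alpha$.
For a single kernel, \citet{ks} obtain matching upper and lower bounds on the MMD separation, logarithmic in both error probabilities.
\citet{schrab} presents rates of this kind in a unified way, including for pooling over finite collections of kernels.
We know of no later proof treating the normalised test with an arbitrary prior and the Kullback--Leibler penalty.
The natural benchmark is therefore the original proof with these tools substituted.

\textbf{A Shorter Route.}
Relative to that benchmark, two observations do most of the simplifying.
The inequality $e^{tu}\le 1+e^{t'u}$, for $t'\ge t>0$, eliminates the whole fourth part along with its assumption.
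In the first part, averaging out one sign leaves another Rademacher chaos of \emph{smaller} norm, so no Gaussian variables or eigenvalues are needed.
In addition, we never estimate a quantile or a variance.

The remaining ingredients are known, and we include their short derivations.
Like \citet{biggs}, we use the pairing of \citet{kbw}, whose averaging step goes back to \citet{hoeffding}, and the easy half of the variational formula of \citet{dv}.
Averaging out one variable is also the first step of \citet{ziemann}.
Applying Markov's inequality to the number of large permuted statistics is a familiar device \citep[see, \emph{e.g.},][]{bks}, as is comparing the unbiased MMD estimate with the plug-in one.

\textbf{Outline and Summary of Contributions.}
\Cref{sec:background} fixes notation and \Cref{sec:fuse} puts the two statistics in a common form.
\Cref{sec:power} states the power theorem and recovers both original theorems from it.
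Appendices~\ref{app:perm}--\ref{app:power} contain the complete proof.
Appendix~\ref{app:range}, which is independent of it, shows that the temperature parameter must be restricted, as it is in both the original proof and ours.

\section{Background}\label{sec:background}

\textbf{Two-Sample Testing.}
We observe independent variables $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_m\sim q$, where $2\le n\le m$.
Their concatenation is $\sZ=(Z_1,\dots,Z_{n+m})$, and $\sigma\sZ$ is its reordering by a permutation $\sigma$.
We abbreviate $\nu\coloneqq\sqrt{n(n-1)}$.

\textbf{Maximum Mean Discrepancy.}
All kernels are positive semi-definite with $k(x,x)\le\kappa$, so that $|k|\le\kappa$.
The quantity $\MMD_k(p,q)$ is the maximum of $\E_pf-\E_qf$ over the unit ball of the reproducing kernel Hilbert space of $k$.
Its square has the unbiased estimate
\[
 U_k(\sZ)\coloneqq
 \frac{\sum_{i\ne i'}k(X_i,X_{i'})}{n(n-1)}
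 +\frac{\sum_{j\ne j'}k(Y_j,Y_{j'})}{m(m-1)}
 -\frac{2\sum_{i,j}k(X_i,Y_j)}{nm}.
\]

\textbf{Distributions Over Kernels.}
Let $\pi$ be a prior, chosen independently of the data, on a family of kernels for which $(k,x,y)\mapsto k(x,y)$ is measurable.
Any distribution $\rho$ on this family has a mean kernel $K_\rho\coloneqq\E_{k\sim\rho}k$, again bounded by $\kappa$, and $\E_{k\sim\rho}U_k=U_{K_\rho}$ by linearity.
We set $\KL(\rho,\pi)\coloneqq\E_\rho\log(\mathrm d\rho/\mathrm d\pi)$, or $\infty$ when the density does not exist.

\textbf{Permutation Tests.}
Given a statistic $T$, draw uniform permutations $\sigma_1,\dots,\sigma_B$ independently of each other and of $\sZ$.
The permutation test rejects when
\begin{equation}\label{eq:test}
 1+R\le\alpha(B+1),\qquad\text{where } R\coloneqq\#\{b\le B: T(\sigma_b\sZ)\ge T(\sZ)\}.
\end{equation}
Equivalently, $T(\sZ)$ strictly exceeds the empirical $(1-\alpha)$-quantile of the $B+1$ values.
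These values are exchangeable when $p=q$, so the test has level $\alpha$ \citep{hg}.
It can never reject if $B+1<1/\alpha$.

\textbf{Hoeffding's Inequality.}
Let $S$ be a sum of independent real variables lying in intervals of lengths $\ell_i$.
Then for $u\ge0$ \citep[Theorem 2]{hoeffding},
\begin{equation}\label{eq:hoeffding}
 \Pr(S\le \E S-u)\le\exp\Big(-2u^2\Big/\sum\nolimits_i\ell_i^2\Big).
\end{equation}

\section{MMD-FUSE: Two Statistics in One Form}\label{sec:fuse}

\begin{definition}[\citealp{biggs}]
For $\lambda>0$ and $\Nk\coloneqq\nu^{-2}\sum_{1\le i\ne j\le n+m}k(Z_i,Z_j)^2$, let
\[
 \FUSE_1\coloneqq\frac1\lambda\log\E_{k\sim\pi}\exp(\lambda U_k),
 \qquad
 \FUSE_N\coloneqq\frac1\lambda\log\E_{k\sim\pi}\exp\big(\lambda U_k/\Nk^{1/2}\big).
\]
The tests FUSE-1 and FUSE-N apply \Cref{eq:test} to these statistics.
\end{definition}

A strictly increasing transformation of $T$ does not change the test.
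In both cases we may therefore use
\[
 W(\sZ)\coloneqq\E_{k\sim\pi}\exp\big(t_kU_k(\sZ)\big),
\]
with $t_k=\lambda$ for FUSE-1 and $t_k=\lambda/\Nk^{1/2}$ for FUSE-N.
The weights $t_k$ are unchanged by reordering the data.
Put $D\coloneqq\sqrt{(n+m)(n+m-1)}/\nu$, which satisfies $2\le D\le\sqrt2\,(1+m/n)$.
Since $\Nk\le D^2\kappa^2$, the weights have a deterministic lower bound:
\begin{equation}\label{eq:t}
 t_k\ \ge\ t\coloneqq
 \begin{cases}
  \lambda&\text{for FUSE-1},\\
  \lambda/(D\kappa)&\text{for FUSE-N}.
 \end{cases}
\end{equation}
If $\Nk=0$, then $U_k$ vanishes on every reordering; we read $0/0$ as $0$ and set $t_k=t$.

\section{Theoretical Power of MMD-FUSE}\label{sec:power}

\begin{theorem}[FUSE-1 and FUSE-N Power]\label{th:main}
Let $\alpha,\beta\in(0,1)$ and $B+1\ge1/\alpha$. Suppose that
\begin{equation}\label{eq:range}
 0<\lambda\le\frac{\nu}{8\sqrt2\,\kappa}\ \text{ for FUSE-1},
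 \qquad
 0<\lambda\le\frac{\nu}{4\sqrt2}\ \text{ for FUSE-N}.
\end{equation}
With $t$ as in \Cref{eq:t}, the test has power at least $1-\beta$ whenever
\begin{equation}\label{eq:separation}
 \exists\rho:\quad
 \MMD^2_{K_\rho}(p,q)\ \ge\ \frac4t\left(\KL(\rho,\pi)+\log\frac{20}{\alpha\beta}\right).
\end{equation}
\end{theorem}

\textbf{Recovering the Original Theorems.}
\citet[Theorems 2 and 3]{biggs} assume $m\le cn$ and take $\lambda\asymp n/\kappa$ for FUSE-1 and $\lambda\asymp n$ for FUSE-N.
Say that $\lambda\ge c_0n/\kappa$ and $\lambda\ge c_0n$, respectively.
Because $\log(20/\beta)\le3/\beta$, \Cref{eq:separation} follows from
\[
 \exists\rho:\quad
 \MMD^2_{K_\rho}(p,q)>\frac{C\kappa}{n}\left(\frac1\beta+\log\frac1\alpha+\KL(\rho,\pi)\right),
\]
with $C=12/c_0$ for FUSE-1 and $C=12\sqrt2\,(1+c)/c_0$ for FUSE-N.
This is their Theorem~2.
It also implies their Theorem~3, which has $1/\beta^2$ in place of $1/\beta$ and further assumes a bound on $\E[\Nk^{-1}]$.
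Their proofs take $B\ge8\alpha^{-2}\log(4/\beta)$, which is more than we require.

\textbf{Discussion.}
The notation $\asymp$ in the original statements leaves an upper limit on $\lambda$ implicit.
Both proofs invoke Theorem~5 of that paper, which needs $\lambda<\nu/(8\sqrt2\,\kappa)$ for FUSE-1 and $\lambda<\nu/(16\sqrt2)$ for FUSE-N.
\Cref{eq:range} contains both ranges.
Some such limit is necessary, since the conclusion fails for sufficiently large constants (\Cref{th:range}).

\section{Conclusions}

Both power guarantees for MMD-FUSE follow from one mean bound under permutation and one lower bound under the alternative.
The normaliser does not have to concentrate: it controls the size of the chaos in the first bound, and only its maximum possible value enters the second.
The resulting logarithmic dependence on $\beta$ confirms the expectation of \citet{biggs} that their dependence could be improved.
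We have not determined the best constants in \Cref{eq:range}.

\begin{thebibliography}{13}

\bibitem[Berrett et~al.(2021)]{bks}
T.~B. Berrett, I.~Kontoyiannis, and R.~J. Samworth.
Optimal rates for independence testing via U-statistic permutation tests.
\emph{Annals of Statistics}, 49(5), 2021. arXiv:2001.05513.

\bibitem[Biggs et~al.(2023)]{biggs}
F.~Biggs, A.~Schrab, and A.~Gretton.
MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting.
In \emph{NeurIPS}, 2023. arXiv:2306.08777.

\bibitem[Domingo-Enrich et~al.(2023)]{ctt}
C.~Domingo-Enrich, R.~Dwivedi, and L.~Mackey.
Compress then test: Powerful kernel testing in near-linear time.
In \emph{AISTATS}, 2023. arXiv:2301.05974.

\bibitem[Domingo-Enrich et~al.(2025)]{cheap}
C.~Domingo-Enrich, R.~Dwivedi, and L.~Mackey.
Cheap permutation testing. arXiv:2502.07672, 2025.

\bibitem[Donsker and Varadhan(1975)]{dv}
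M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, I.
\emph{Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Hemerik and Goeman(2018)]{hg}
J.~Hemerik and J.~Goeman.
Exact testing with random permutations.
\emph{TEST}, 27(4):811--825, 2018.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kim and Schrab(2023)]{ks}
I.~Kim and A.~Schrab.
Differentially private permutation tests. arXiv:2310.19043, 2023; revised 2026.

\bibitem[Kim et~al.(2022)]{kbw}
I.~Kim, S.~Balakrishnan, and L.~Wasserman.
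Minimax optimality of permutation tests.
\emph{Annals of Statistics}, 50(1):225--251, 2022.

\bibitem[Rudelson and Vershynin(2013)]{rv}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18:1--9, 2013.

\bibitem[Schrab(2025)]{schrab}
A.~Schrab.
A unified view of optimal kernel hypothesis testing. arXiv:2503.07084, 2025.

\bibitem[Ziemann(2025)]{ziemann}
I.~Ziemann.
An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881, 2025.

\end{thebibliography}

\appendix
\section*{Overview of Appendices}

\begin{description}
\item[Appendix~\ref{app:perm}] The permutation mean of $W$ is at most $e$.
\item[Appendix~\ref{app:alt}] The observed value of $W$ is large under the alternative.
\item[Appendix~\ref{app:power}] These two facts give \Cref{th:main}.
\item[Appendix~\ref{app:range}] An example shows that $\lambda$ must be restricted.
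\end{description}

\section{Permutation Results}\label{app:perm}

\begin{theorem}[Permutation Mean]\label{th:perm}
Under \Cref{eq:range}, for every fixed $\sZ$ and uniform $\sigma$, we have $\E_\sigma W(\sigma\sZ)\le e$.
\end{theorem}

\subsection{Rademacher Chaos by Induction}

The next bound is weaker than the Hanson--Wright inequality, but it is all we need.
For a real array $a=(a_{ij})_{1\le i<j\le n}$, write $\|a\|^2\coloneqq\sum_{i<j}a_{ij}^2$.

\begin{theorem}[Rademacher Chaos]\label{th:chaos}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs. If $\|a\|\le\frac12$, then
\[
 \E\exp\Big(\sum_{i<j}a_{ij}\eps_i\eps_j\Big)\le e^{2\|a\|}.
\]
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial.
Let $s=\|a\|$ and $r=\sum_{i<n}a_{in}^2\le s^2$.
Since $\cosh x\le e^{x^2/2}$,
\[
 \E_{\eps_n}\exp\Big(\eps_n\sum_{i<n}a_{in}\eps_i\Big)
 \le\exp\Big(\frac r2+\sum_{i<j<n}a_{in}a_{jn}\eps_i\eps_j\Big).
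\]
So, at the price of a factor $e^{r/2}$, we are left with a chaos in $n-1$ signs with coefficients $a'_{ij}=a_{ij}+a_{in}a_{jn}$.
As $2s\le1$, we have $s^2-r\le(s-r)^2$ and $r\le s$.
The triangle inequality then gives
\[
 \|a'\|\le\sqrt{s^2-r}+\frac r{\sqrt2}\le s-r+\frac r{\sqrt2}\le s-\frac r4 .
\]
By induction, the expectation is at most $e^{r/2}e^{2(s-r/4)}=e^{2s}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:perm}}

\begin{proof}
By Fubini's theorem it suffices to show $\E_\sigma e^{t_kU_k(\sigma\sZ)}\le e$ for each $k$.
Following \citet{kbw}, pair position $i$ with position $n+i$.
For a reordering $\sz$ of $\sZ$ and $i<j\le n$, put
\[
 a_{ij}(\sz)\coloneqq\frac{2t_k}{\nu^2}\,h_{ij},\qquad
 h_{ij}\coloneqq k(z_i,z_j)+k(z_{n+i},z_{n+j})-k(z_i,z_{n+j})-k(z_{n+i},z_j).
\]
Averaging $\sum_{i<j}a_{ij}(\sz)$ over all orders of the last $m$ entries of $\sz$ gives $t_kU_k(\sz)$.
Exchanging $z_i$ with $z_{n+i}$ for every $i$ such that $\eps_i=-1$ multiplies $a_{ij}$ by $\eps_i\eps_j$.
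Neither kind of rearrangement changes the law of $\sigma\sZ$.
Using the first with Jensen's inequality, and then the second,
\[
 \E_\sigma e^{t_kU_k(\sigma\sZ)}
 \le\E_\sigma\exp\Big(\sum_{i<j}a_{ij}(\sigma\sZ)\Big)
 =\E_\sigma\E_\eps\exp\Big(\sum_{i<j}a_{ij}(\sigma\sZ)\,\eps_i\eps_j\Big).
\]
By \Cref{th:chaos}, it remains to check that $\|a(\sz)\|^2\le\frac14$.

For FUSE-1, there are $\nu^2/2$ pairs $i<j$ and $|h_{ij}|\le4\kappa$, so $\|a\|^2\le32\lambda^2\kappa^2/\nu^2\le\frac14$.

For FUSE-N, $h_{ij}^2$ is at most four times the sum of the squares of its four terms.
As $i<j$ vary, no unordered pair of positions occurs twice among these terms.
Hence $\sum_{i<j}h_{ij}^2\le2\nu^2\Nk$, and $\|a\|^2\le8\lambda^2/\nu^2\le\frac14$.
\end{proof}

\section{Concentration under the Alternative}\label{app:alt}

\begin{theorem}[Observed Statistic]\label{th:alt}
Fix $\rho$ with $\KL(\rho,\pi)<\infty$ and let $\Delta=\MMD_{K_\rho}(p,q)$.
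With probability at least $1-e^{-n\Delta^2/(16\kappa)}$,
\[
 1+W(\sZ)\ge\exp\left(\frac{t\Delta^2}{4}-\frac{4t\kappa}{n}-\KL(\rho,\pi)\right).
\]
\end{theorem}

\begin{proof}
For every real $u$ we have $e^{tu}\le1+e^{t_ku}$: the first term on the right suffices if $u\le0$, and the second if $u\ge0$.
This removes the normaliser.
A change of measure and Jensen's inequality now give
\begin{equation}\label{eq:change}
 1+W\ge\E_{k\sim\pi}e^{tU_k}
 \ge\E_{k\sim\rho}\exp\Big(tU_k-\log\frac{\mathrm d\rho}{\mathrm d\pi}(k)\Big)
 \ge\exp\big(tU_K-\KL(\rho,\pi)\big),
\end{equation}
where $K=K_\rho$ is a single fixed kernel.

In the Hilbert space of $K$, let $\mu_X=\frac1n\sum_iK(X_i,\cdot)$ and $\mu_Y=\frac1m\sum_jK(Y_j,\cdot)$.
The first term of $U_K$ equals
\[
 \frac{n^2\|\mu_X\|^2-\sum_iK(X_i,X_i)}{n(n-1)}\ge\|\mu_X\|^2-\frac{2\kappa}{n}.
\]
The second is bounded in the same way, and the third is $-2\langle\mu_X,\mu_Y\rangle$.
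Thus $U_K\ge\|\mu_X-\mu_Y\|^2-4\kappa/n$.

Choose $f$ in the unit ball with $\E_pf-\E_qf=\Delta$. Then $|f|\le\sqrt\kappa$, and
\[
 \|\mu_X-\mu_Y\|\ge\langle f,\mu_X-\mu_Y\rangle=\frac1n\sum_if(X_i)-\frac1m\sum_jf(Y_j).
\]
The right side has mean $\Delta$, and \Cref{eq:hoeffding} applies to it with $\sum_i\ell_i^2\le8\kappa/n$.
It therefore exceeds $\Delta/2$ with probability at least $1-e^{-n\Delta^2/(16\kappa)}$.
On that event $U_K\ge\Delta^2/4-4\kappa/n$, which we insert in \Cref{eq:change}.
\end{proof}

\section{Power Analysis}\label{app:power}

\begin{proof}[Proof of \Cref{th:main}]
If the test does not reject, \Cref{eq:test} gives $R\ge\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$, using $\alpha(B+1)\ge1$.
Since $W>0$, this forces $\sum_{b}W(\sigma_b\sZ)\ge\frac12\alpha(B+1)W(\sZ)$.
Given $\sZ$, the sum has mean at most $e(B+1)$ by \Cref{th:perm}.\footnote{Nothing else about the $\sigma_b$ is used, so they may also be drawn without replacement. If the identity is excluded, the mean is at most $eBM/(M-1)\le e(B+1)$, where $M=(n+m)!\ge B+1$. This covers the test that enumerates all permutations.}
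By Markov's inequality,
\begin{equation}\label{eq:markov}
 \Pr(\text{no rejection}\mid\sZ)\le\frac{2e}{\alpha W(\sZ)}.
\end{equation}

Take $\rho$ as in \Cref{eq:separation}, and write $\Delta=\MMD_{K_\rho}(p,q)$ and $L=\log\frac{20}{\alpha\beta}$, so that $t\Delta^2/4\ge\KL(\rho,\pi)+L$.
For both tests, \Cref{eq:range} and $D\ge2$ give $t\kappa\le n/8$.
Hence $n\Delta^2/(16\kappa)\ge2L$.
By \Cref{th:alt}, outside an event of probability at most $e^{-2L}\le\beta/2$,
\[
 W(\sZ)\ge e^{L-1/2}-1\ge\frac{11}{\alpha\beta}.
\]
For such $\sZ$, the bound in \Cref{eq:markov} is at most $2e\beta/11<\beta/2$.
The type II error is thus at most $\beta$.
\end{proof}

\section{Necessity of a Limit on \texorpdfstring{$\lambda$}{lambda}}\label{app:range}

The following example justifies our reading of $\asymp$ in \Cref{sec:power}.
In it $\kappa=1$, the normaliser is constant, and the point mass $\rho$ at $k_0$ has $\KL(\rho,\pi)=\log2$.
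The original separation conditions therefore hold for all large $n$, whatever the fixed values of $C$, $\alpha$ and $\beta$.
The prior is very rich, and the example says nothing against the small finite priors used in practice.

\begin{theorem}[Failure for Large $\lambda$]\label{th:range}
Let $\alpha<\frac12$ and $m=n$.
There are a fixed prior $\pi$ on $\{\pm1\}$-valued kernels, a kernel $k_0$ of prior mass $\frac12$, and distributions $p_n,q_n$ with $\MMD_{k_0}^2(p_n,q_n)=\frac14$, such that the following holds.
For any number of permutations, FUSE-1 with $\lambda\ge n/2$ and FUSE-N with $\lambda\ge\nu$ have type II error at least $e^{-2}(\frac12-\alpha)-o(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We use kernels $f(x)f(y)$ with $f:\mathbb Z\to\{\pm1\}$.
Let $k_0$ correspond to the function $f_0$ that equals $-1$ exactly on the negative integers.
The prior chooses $f_0$ with probability $\frac12$, and otherwise chooses independent uniform signs $f(x)$.
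Both $p_n$ and $q_n$ put mass $1/n$ at $0$, and $q_n$ spreads mass $\frac14$ uniformly on $\{-n^3,\dots,-1\}$.
Each spreads its remaining mass uniformly on $\{1,\dots,n^3\}$.
Then $\MMD_{k_0}^2=(1-\frac12)^2$.
Also $\Nk=D^2$, so $t_k=t\ge(n-1)/2$ for both tests.

With probability tending to $e^{-2}$, each sample contains $0$ exactly once, no other value is repeated in $\sZ$, and $\bar y\coloneqq\frac1n\sum_jf_0(Y_j)\ge0$.
Fix such a $\sZ$. It satisfies $U_{k_0}(\sZ)\le(1-\bar y)^2\le1$.

Write $2W=e^{tU_{k_0}}+A$, where $A$ is the average of $e^{tU_k}$ over the random signs.
Let $u(\eps)$ be the value of $U_k$ when $f$ takes the values $\eps\in\{\pm1\}^{2n}$ along the sample.
If the two zeros occupy positions $i$ and $j$, then $A=\E[(1+\eps_i\eps_j)e^{tu}]$ for uniform $\eps$.
Suppose that $\sigma$ puts both zeros in the same sample.
By symmetry and $\E u=0$,
\[
 A(\sigma\sZ)-A(\sZ)=\E\big[(\eps_1\eps_2-\eps_1\eps_{n+1})e^{tu}\big]
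 =\tfrac12\E\big[u(e^{tu}-1)\big]\ge4^{1-n}(e^{4t}-1).
\]
The last step holds because $u(e^{tu}-1)\ge0$ and $u=4$ at two sign vectors.
For $n\ge3$ we have $e^{3t}\ge e^{3(n-1)/2}\ge4^{n-1}+1$, so this difference is at least $e^t\ge e^{tU_{k_0}(\sZ)}$.
Hence $W(\sigma\sZ)\ge W(\sZ)$.

Such $\sigma$ have probability $\frac{n-1}{2n-1}$, while rejection requires $R/B\le\alpha$. Therefore
\[
 \frac{n-1}{2n-1}\le\E[R/B\mid\sZ]\le\alpha+\Pr(\text{no rejection}\mid\sZ),
\]
and averaging over these $\sZ$ proves the claim.
\end{proof}

\end{document}
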